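# How far is the AGP condition sufficient for convex programming?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Approximate Gradient Projection (AGP) condition is sufficient for convex programs if the affine equations $h(x)=0$ hold exactly along the approximating sequence. We determine how far this hypothesis can be dropped. In every non-quasi-analytic Denjoy–Carleman class, any nonempty compact convex set is described, with one extra variable, by convex constraints for which every feasible point satisfies AGP for every objective. In quasi-analytic classes AGP is sufficient without constraint qualifications. In that case, on bounded sets, the objective exceeds its minimum by at most a constant times $\|d\|+\|h\|^\theta$, where $d$ is the AGP vector. We find the best worst-case exponent $\theta$. It is $1$ for convex quadratic inequalities. For $p$ convex polynomial inequalities of even degree $r\ge4$ it is $(2/(r-1))^{\min\{p,q\}}$, where $q$ is the dimension of the set $h(x)=0$.

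**Keywords.** Sequential optimality conditions, convex programming, stopping criteria, Hölder stability, quasi-analytic classes.

**AMS:** 90C25, 90C30, 90C31

## 1 Introduction

A nonlinear programming algorithm stops when some optimality residual is small. If the problem is convex, one expects the final objective value to be not much larger than the optimal one. Without constraint qualifications, whether this is true depends on the residual.

Martínez and Svaiter [12] introduced the Approximate Gradient Projection $d(x,\gamma)$ and proved that it tends to zero along some sequence converging to any given local minimizer. For convex problems they proved the converse, provided that the affine equations $h(x)=0$ hold exactly along the sequence [12, Theorem 3]. They also gave an example in which the converse fails without that proviso. Their remedy, the Strong AGP condition, splits each equation into two inequalities, at the price of harder subproblems.

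The constraint in their example is not twice differentiable at the ends of the feasible segment. So it is natural to ask whether smoothness removes the difficulty and, if it does, how much is lost when the equations hold only up to a small error.

Later work obtained sufficiency by strengthening the test. The linear constraints can be enforced exactly [1], or stronger complementarity can be required [3, 10]. One can also assume a constraint qualification under which AGP implies KKT, the weakest one being identified in [2]. These results do not say what the original test certifies at degenerate solutions. The same question arises for the approximate KKT (AKKT) test [1], which is the usual stopping criterion.

In this paper we give two families of examples and prove that they mark the exact limits of sufficiency. The first shows that infinite differentiability does not help. In any non-quasi-analytic Denjoy–Carleman class, one convex inequality and one linear equation can make *every* feasible point satisfy AGP for *every* objective. The second consists of convex polynomial programs in which $d(x,\gamma)=0$, while the objective error is an exponentially small power of $\|h(x)\|$.

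In the opposite direction, for convex constraints that are analytic or quasi-analytic, we prove that

$$f(x)-f(x^*)\le C\left(\|d(x,\gamma)\|+\|h(x)\|^\theta\right)$$

on bounded sets, where $x^*$ is a minimizer. The exponent is explicit and coincides with that of the examples. Linear and quadratic constraints do not reduce it. A polynomial constraint of degree $r\ge4$ multiplies it, in the worst case, by $2/(r-1)$.

The estimate comes from a bound on the distance from a *fixed* feasible point to a *perturbed* feasible set. It is classical that this distance tends to zero for convex polynomials and weakly analytic convex functions [4, 5], and the qualitative part of our sufficiency result follows easily from that fact. A linear rate, called inner calmness [6], is known for linear constraints [13]. The Hölder error bounds for convex quadratic and polynomial systems [9, 14, 15] estimate the reverse distance, from a perturbed point to the fixed set, and so they bound $f(x)-f(x^*)$ from below. Their exponent can be as small as $r^{-n}$, even when $r=2$. To our knowledge, both the sharp exponent obtained here and the linear rate for convex quadratic systems are new.

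The examples are constructed in Section 2. Section 3 contains the matching estimates, and Section 4 discusses their consequences.

## 2 The counterexamples

We consider the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad x\in\Omega=\{x\in\mathbb R^n\mid g(x)\le0,\ h(x)=0\},\tag{1}$$

where $f,g_1,\dots,g_p$ are continuously differentiable on $\mathbb R^n$, the $g_i$ are convex, and $h(x)=Ax-b$. The problem is called convex if $f$ is also convex. We write $q=\dim\ker A$. Norms are Euclidean, $v_+$ is the componentwise positive part of $v$, and $P_C$ is the projection onto $C$.

We recall the definitions of [12]. For $\gamma\in[-\infty,0]$, the set $\Omega(x,\gamma)$ consists of the points $z$ such that $A(z-x)=0$ and

$$g_i(x)+g_i'(x)(z-x)\le0\ \text{ if }\gamma<g_i(x)<0,\qquad g_i'(x)(z-x)\le0\ \text{ if }g_i(x)\ge0.$$

Put

$$d(x,\gamma)=P_{\Omega(x,\gamma)}(x-\nabla f(x))-x.$$

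A feasible point $x^*$ is an *AGP point* if $d(x^k,\gamma)\to0$ for some sequence $x^k\to x^*$.

A point $x$ is *$\varepsilon$-KKT* if $\|h(x)\|\le\varepsilon$, $\|g(x)_+\|\le\varepsilon$, and there are $\lambda$ and $\mu\ge0$ such that

$$\|\nabla f(x)+A^T\lambda+g'(x)^T\mu\|\le\varepsilon,\qquad \mu_i=0\ \text{ if }g_i(x)<-\varepsilon.\tag{2}$$

An *AKKT point* is a limit of $\varepsilon_k$-KKT points with $\varepsilon_k\to0$.

All the points constructed in this section satisfy, for suitable multipliers,

$$\nabla f(x)+A^T\lambda+g'(x)^T\mu=0,\qquad\mu\ge0,\qquad\mu_i=0\ \text{ if }g_i(x)<0.\tag{3}$$

**Property 1.** *If (3) holds, then $d(x,\gamma)=0$ for every $\gamma$, and $x$ is $\varepsilon$-KKT for every $\varepsilon\ge\max\{\|h(x)\|,\|g(x)_+\|\}$.*

*Proof.* By (3), $\nabla f(x)^T(z-x)\ge0$ for all $z\in\Omega(x,\gamma)$. Since $x\in\Omega(x,\gamma)$, the projection of $x-\nabla f(x)$ is $x$. The second assertion is immediate. □

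Let $1=M_0\le M_1\le\cdots$ be a logarithmically convex sequence. The *Denjoy–Carleman class* $C^M$ consists of the $C^\infty$ functions $\varphi$, in any number of variables, for which each compact set admits a constant $C$ with

$$|\partial^\alpha\varphi|\le C^{|\alpha|+1}\,|\alpha|!\,M_{|\alpha|}\quad\text{on that set, for all }\alpha.$$

The class is *quasi-analytic* if $\sum_j M_j/((j+1)M_{j+1})=\infty$. The choice $M_j=1$ gives the analytic functions. The Gevrey classes, $M_j=(j!)^a$ with $a>0$, are not quasi-analytic.

We use the Denjoy–Carleman theorem [11, Section 1.3] in the following form. In a quasi-analytic class, a function of one variable whose derivatives of all orders $j\ge0$ vanish at a point is identically zero. Every other class contains a nonzero, nonnegative function of one variable with compact support.

Our first theorem shows that, outside the quasi-analytic classes, AGP may carry no information beyond feasibility. Other pathologies of smooth convex optimization can be found in [8].

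**Theorem 1.** *Assume that $C^M$ is not quasi-analytic, and let $K\subset\mathbb R^N$ be nonempty, compact and convex. There is a convex function $g\in C^M$ on $\mathbb R^N\times\mathbb R$ such that the constraints*

$$g(x,y)\le0,\qquad y=0$$

*define $K\times\{0\}$ and have the following property. For every continuously differentiable $f$, every feasible point is a limit of points that satisfy (3). In particular, every feasible point is an AKKT point and, for every $\gamma$, an AGP point.*

*Proof.* Take a nonzero, nonnegative, compactly supported function of one variable in $C^M$. Translate it so that its support begins at $0$, and integrate it three times from $-\infty$. We obtain a convex $\varphi\in C^M$ that vanishes on $(-\infty,0]$ and satisfies $\varphi,\varphi',\varphi''>0$ on $(0,\infty)$.

Choose a sequence $\{a^k\}_{k\ge1}\subset K$ that has every point of $K$ as a cluster point. Put $y_k=4^{-k}$, $D=1+\operatorname{diam}K$, $U=\{x\mid\operatorname{dist}(x,K)\le1\}$, and

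$$\Phi_k(x,y)=\sum_{i=1}^N\ \sum_{\sigma=\pm1}\varphi\left(y-\frac{y_k}2+\sigma\,\frac{y_k(x_i-a_i^k)}{4D}\right).$$

For $x\in U$, the arguments of $\varphi$ lie between $y-3y_k/4$ and $y-y_{k+1}$. Therefore, for $x\in U$,

$$\Phi_k(x,y)=0\ \text{ if }y\le y_{k+1},\qquad \Phi_k(x,y)\le2N\varphi(1)\ \text{ if }y\le1.\tag{4}$$

When $x\in U$ and $y=y_k$, the arguments are positive and come in pairs symmetric about $y_k/2$. The strict convexity of $\varphi$ on $(0,\infty)$ then gives

$$\Delta_k=\min_{\|x-a^k\|=1/k}\left[\Phi_k(x,y_k)-\Phi_k(a^k,y_k)\right]>0.$$

Define $c_1=1$ and $c_{k+1}=c_k\min\{1/2,\ \Delta_k/(5N\varphi(1))\}$. Then

$$2N\varphi(1)\sum_{j>k}c_j<c_k\Delta_k.\tag{5}$$

Let $\{e^j\}_{j\ge1}$ be dense in the unit sphere of $\mathbb R^N$, and set

$$g(x,y)=\sum_{j\ge1}2^{-j}\varphi\Big(x^Te^j-\max_{a\in K}a^Te^j\Big)+\sum_{k\ge1}c_k\Phi_k(x,y).$$

This is a combination, with summable positive weights, of compositions of $\varphi$ with affine functions. These affine functions are uniformly bounded on compact sets, and their partial derivatives have absolute value at most $1$. Hence $g$ is convex and nonnegative, and termwise differentiation shows that $g\in C^M$. The first series vanishes exactly when $x\in K$. By (4), $g(x,0)=0$ if and only if $x\in K$.

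Suppose that $\|x-a^k\|=1/k$. The functions $\Phi_j$ with $j<k$ and the first series vanish at $(a^k,y_k)$. So, by (4) and (5),

$$g(x,y_k)-g(a^k,y_k)\ge c_k\Delta_k-2N\varphi(1)\sum_{j>k}c_j>0.$$

Consequently, for $\mu_k$ large enough, the minimum of $f(\cdot,y_k)+\mu_kg(\cdot,y_k)$ on the ball $\|x-a^k\|\le1/k$ is attained at an interior point $x^k$. At $(x^k,y_k)$, the vector $\nabla f+\mu_k\nabla g$ is a multiple of the gradient of $y$. Since $g\ge0$, (3) holds there. Finally, every point of $K\times\{0\}$ is a cluster point of $\{(x^k,y_k)\}$. □

We turn to polynomial constraints. Given even integers $r_1,\dots,r_p\ge2$ and an integer $q\ge0$, define

$$\kappa_i=\max\left\{1,\frac{r_i-1}2\right\},\qquad \frac1\theta=\text{the product of the }\min\{p,q\}\text{ largest }\kappa_i.\tag{6}$$

An empty product is equal to $1$.

Chains of constraints are a familiar source of small exponents in error bounds; see [14] and [9, Example 3.1]. In those chains a perturbation *allows* a large displacement. We need a link that *forces* one, and this is the role of the term $y^2(1-z)^2$ below.

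**Theorem 2.** *(a) Let $r_1,\dots,r_p\ge2$ be even, let $q\ge0$, and define $\theta$ by (6). There is a problem (1) in $q+1$ variables, with linear $f$, one linear equation and convex polynomials $g_i$ of degrees $r_i$, that has the following property. The origin is a minimizer and, for some $c>0$ and all small $t>0$, there are points $x(t)$ that satisfy (3) and*

$$\lim_{t\to0}x(t)=0,\qquad\|h(x(t))\|\le2t,\qquad f(x(t))-f(0)=c\,t^\theta.\tag{7}$$

*(b) Let $r_1,\dots,r_\ell\ge4$ be even. There is a problem with linear $f$, whose constraints are $\ell$ convex polynomial inequalities of these degrees, some convex quadratic inequalities and some linear equations, that has the same property with $\theta=\prod_{i=1}^\ell2/(r_i-1)$ and, in addition, $g(x(t))=0$.*

*Proof.* For even $r\ge4$, consider the polynomial

$$E_r(y,z)=y^2(1-z)^2+12y^2+12(y^2+z^2)^{r/2}.$$

It has degree $r$ and is positive except at the origin. The second derivative of its first term in the direction $(\xi,\zeta)$ is

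$$2\big(y\zeta-2(1-z)\xi\big)^2-6(1-z)^2\xi^2\ \ge\ -12(1+z^2)\xi^2.$$

The other two terms contribute at least $12(2+|z|^{r-2})\xi^2$. Since $z^2\le1+|z|^{r-2}$, $E_r$ is convex.

We claim that

$$\partial_yE_r(y,z)>0>\partial_zE_r(y,z)\qquad\text{if }\ 0<y\le\tfrac1{125},\quad z=\tfrac15\,y^{2/(r-1)}.\tag{8}$$

The first inequality is clear. For the second, note that $y\le z\le1/5$, so

$$\partial_zE_r=-2y^2(1-z)+12rz(y^2+z^2)^{r/2-1}\le\left(-\tfrac85+12r\,2^{r/2-1}\,5^{1-r}\right)y^2.$$

The last term in the parentheses equals $96/125$ for $r=4$ and decreases with $r$. This proves (8).

(a) Order the degrees so that $r_1\ge\dots\ge r_p$. Let $\ell$ be the number of indices $i\le\min\{p,q\}$ with $r_i\ge4$, so that $\theta=\prod_{i\le\ell}2/(r_i-1)$. In the variables $x_0,\dots,x_q$, consider

$$\text{Minimize }x_\ell\quad\text{subject to}\quad x_0=0,\quad E_{r_i}(x_{i-1},x_i)\le0\ \ (1\le i\le\ell),\quad x_0^{r_i}\le0\ \ (\ell<i\le p).$$

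Every feasible point has $x_0=\dots=x_\ell=0$, so the origin is a minimizer. Define

$$x_0(t)=t,\qquad x_i(t)=\tfrac15\,x_{i-1}(t)^{2/(r_i-1)}\ \ (1\le i\le\ell),\qquad x_i(t)=0\ \ (i>\ell).$$

Then (7) holds. If $\ell=0$, (3) holds with $\lambda=-1$ and $\mu=0$. Otherwise, write the gradient of $E_{r_i}$ at $(x_{i-1}(t),x_i(t))$ as $(\alpha_i,-\beta_i)$. By (8), $\alpha_i,\beta_i>0$ for small $t$. The corresponding constraints have positive values, and (3) holds with

$$\mu_\ell=\frac1{\beta_\ell},\qquad\mu_i=\frac{\mu_{i+1}\alpha_{i+1}}{\beta_i}\ \ (i<\ell),\qquad\mu_i=0\ \ (i>\ell),\qquad\lambda=-\mu_1\alpha_1.$$

(b) Choose an integer $J\ge1$ with $2^J\theta\ge1$. Use the variables $x_0,\dots,x_\ell$ and $v_{ij}$, where $1\le i\le\ell$ and $0\le j\le J$. Minimize $x_\ell$ subject to $x_0=0$ and, for each $i$,

$$E_{r_i}(x_{i-1},x_i)-v_{i0}\le0,\qquad v_{i,j-1}^2-v_{ij}\le0\ \ (1\le j\le J),\qquad v_{iJ}=0.$$

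The origin is the only feasible point. Take $x_i(t)$ as in (a), and put

$$v_{ij}(t)=E_{r_i}(x_{i-1}(t),x_i(t))^{2^j}>0.$$

All the inequalities then hold with equality. Since $0<x_i(t)\le x_\ell(t)=ct^\theta$, we have $v_{i0}(t)=O(t^{2\theta})$ and $v_{iJ}(t)=O(t^2)$. This gives (7).

To verify (3), keep the multipliers of (a) and put $\nu_{i0}=\mu_i$. Give the quadratic constraints the positive multipliers $\nu_{ij}=\nu_{i,j-1}/(2v_{i,j-1}(t))$, and give the equation $v_{iJ}=0$ the multiplier $\nu_{iJ}$. □

**Remark.** With ten quartic links, $x_{10}(t)=(125t)^\theta/125$, where $\theta=(2/3)^{10}$. Take $t=10^{-16}$ and $J=6$ in (b). The AGP vector is exactly zero, every inequality is satisfied, and the residual of the linear equations is below $2\cdot10^{-16}$. Nevertheless, the objective exceeds its minimum by more than $4\cdot10^{-3}$.

## 3 Sufficiency in the nonflat case

We now prove that the examples of Section 2 are the worst possible. Write $D^j\varphi(x)[e]$ for the $j$-th derivative of $\tau\mapsto\varphi(x+\tau e)$ at $\tau=0$. We call $\varphi\in C^\infty(\mathbb R^n)$ *nonflat* if this function of $\tau$ is affine whenever $D^j\varphi(x)[e]=0$ for all $j\ge2$.

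Every member of a quasi-analytic class is nonflat. To see this, restrict it to the line, subtract its affine part and apply the Denjoy–Carleman theorem. In particular, polynomials and analytic functions are nonflat.

**Property 2.** *If a convex nonflat function $\varphi$ is constant on a nondegenerate segment with direction $e$, then $\varphi(x+\tau e)=\varphi(x)$ for all $x$ and $\tau$.*

*Proof.* By nonflatness, $\varphi$ is constant on the line $a+\mathbb Re$ that contains the segment. Since $\varphi(x+\tau e)\le\frac12\varphi(2x-a)+\frac12\varphi(a+2\tau e)$, the convex function $\tau\mapsto\varphi(x+\tau e)$ is bounded above. Hence it is constant. □

Fix $x^*\in\Omega$ and suppose that the $g_i$ are nonflat. Define

$$G_i(v)=g_i(x^*+v)-g_i(x^*)-g_i'(x^*)v\ge0,\qquad Z_i=\{v\mid G_i(v)=0\}.$$

The set $Z_i$ is convex and contains $0$. By Property 2, it is a subspace and $G_i$ is invariant under translations by $Z_i$. Let $Q_i$ be the projection onto $Z_i^\perp$.

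For each unit vector $e\in Z_i^\perp$, nonflatness gives a first $j\ge2$ with $D^jG_i(0)[e]\ne0$. This $j$ is even because $G_i\ge0$. The sets of unit vectors for which it is at most $2,4,6,\dots$ form an open cover of a compact sphere, so it has a largest value $r_i$. We call $r_i$ the *order* of $g_i$ at $x^*$, with $r_i=2$ if $g_i$ is affine.

The order of a nonaffine convex polynomial is at most its degree. Positive combinations of exponentials of affine functions, and their logarithms, have order $2$, because they are affine along every null direction of their Hessian. In what follows, $\kappa_i$ and $\theta$ are given by (6), using the orders at $x^*$ and $q=\dim\ker A$.

We study the perturbed feasible sets

$$F(s,t)=\{x\mid g(x)\le s,\ h(x)=t\},\qquad\text{with}\quad\eta(s,t)=\|t\|+\|(-s)_+\|.$$

Note that relaxing an inequality does not contribute to $\eta$. The first lemma is essentially the lower semicontinuity theorem of [4, 5]. We prove it because the positive part of $s$ is unrestricted here.

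**Lemma 1.** *Assume that the $g_i$ are convex and nonflat, and that $x^*\in\Omega$. If $F(s^k,t^k)\ne\emptyset$ and $\eta(s^k,t^k)\to0$, then $\operatorname{dist}(x^*,F(s^k,t^k))\to0$.*

*Proof.* Take $x^*=0$, so that $h(x)=Ax$. Arguing with subsequences, we may assume that $s^k\to\bar s\in[0,\infty]^p$. Let $I$ be the set of indices for which $g_i=\bar s_i$ on all of $F(\bar s,0)$. By averaging, we find $\hat x\in F(\bar s,0)$ with $g_i(\hat x)<\bar s_i$ for all $i\notin I$. Define

$$L=\{x\mid Ax=0,\ g_i(x)\le\bar s_i\text{ for }i\in I\}.$$

If $x\in L$, the points of the segment $[\hat x,x]$ near $\hat x$ belong to $F(\bar s,0)$. By Property 2, each $g_i$ with $i\in I$ is invariant in the direction $x-\hat x$. Thus the convex set $L-\hat x$ is a subspace. It equals $L$ because $0\in L$. Moreover, $A$ and the $g_i$ with $i\in I$ are invariant under translations by $L$.

Project a point of $F(s^k,t^k)$ onto $L^\perp$ and call the result $z^k$. Then $Az^k=t^k$ and $g_i(z^k)\le s_i^k$ for $i\in I$. Suppose that $\|z^k\|\ge\delta>0$ along a subsequence. By convexity on $[0,z^k]$, every cluster point of $\delta z^k/\|z^k\|$ belongs to $L\cap L^\perp$ and has norm $\delta$, which is impossible. So $z^k\to0$.

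For fixed $\tau\in(0,1]$, we have $\tau\hat x\in L$ and $g_i(\tau\hat x)<\bar s_i$ for $i\notin I$. Hence $\tau\hat x+z^k\in F(s^k,t^k)$ for large $k$. Since $\tau$ is arbitrary, the lemma follows. □

The second lemma concerns a single constraint, so we omit the index $i$.

**Lemma 2.** *Let $G$, $Z$, $Q$ and $r$ correspond to a convex nonflat constraint. For $u,w\in\mathbb R^n$, put*

$$\psi(\tau)=G(w+\tau u)-G(w)-\tau G'(w)u.$$

*There are $c,\delta>0$ such that, whenever $\|u\|,\|w\|\le\delta$,*

$$\psi(1)\ge c\|Qu\|^r,\qquad\psi(1)\ge c\|\nabla^2G(w)u\|^2,\qquad\psi'(1)\ge(1+c)\psi(1).\tag{9}$$

*Proof.* Replacing $u$ by $Qu$ changes neither $\psi$ nor $\nabla^2G(w)u$. So we may assume that $0\ne u\in Z^\perp$. Put

$$S=\sum_{j=2}^r|D^jG(w)[u]|,\qquad\pi(\tau)=\sum_{j=2}^rD^jG(w)[u]\,\frac{\tau^{j-2}}{(j-2)!}.$$

By the definition of $r$ and compactness, there is $c_0>0$ such that $\sum_{j=2}^r|D^jG(w)[e]|\ge c_0$ for all unit $e\in Z^\perp$ and all small $w$. Hence $S\ge c_0\|u\|^r$ if $\delta\le1$ is small.

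Taylor's formula gives $\psi''=\pi+O(\|u\|^{r+1})$ uniformly on $[0,1]$. Since $\psi''\ge0$, it follows that $\psi''=|\pi|+O(\delta S)$. Now,

$$\psi(1)=\int_0^1(1-\tau)\psi''(\tau)\,d\tau,\qquad\psi'(1)-\psi(1)=\int_0^1\tau\psi''(\tau)\,d\tau.$$

The quantities $\int_0^1(1-\tau)|\pi|$, $\int_0^1\tau|\pi|$ and $S$ are equivalent norms of $\pi$ in the space of polynomials of degree at most $r-2$. Thus, for small $\delta$, both displayed integrals lie between fixed positive multiples of $S$. This proves the first and third inequalities in (9).

For the second, let $\Lambda>0$ bound $\|\nabla^2G(w)\|$ for $\|w\|\le1$. The Hessian is positive semidefinite, so $S\ge u^T\nabla^2G(w)u\ge\|\nabla^2G(w)u\|^2/\Lambda$. □

The next theorem is the main step. As in Blum and Oettli's proof of the Frank–Wolfe theorem [7], we obtain a contradiction by shortening a feasible point of least norm. The exponent comes from the choice of the direction in which the point is moved.

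**Theorem 3.** *Assume that the $g_i$ are convex and nonflat, and that $x^*\in\Omega$. There are $C,\eta_0>0$ such that*

$$\operatorname{dist}(x^*,F(s,t))\le C\,\eta(s,t)^\theta$$

*whenever $F(s,t)\ne\emptyset$ and $\eta(s,t)\le\eta_0$.*

*Proof.* Take $x^*=0$ and suppose that the assertion is false. Then there are nonempty sets $F(s^k,t^k)$, with $\eta_k=\eta(s^k,t^k)\le1/k$, whose points of least norm satisfy

$$\|x^k\|>k\,\eta_k^\theta.\tag{10}$$

We have $\eta_k>0$, since otherwise $x^k=0$. By Lemma 1, $x^k\to0$. We will pass to subsequences finitely many times, without changing notation.

*Step 1: choice of a scale.* Consider the finite family of linear maps

$$A,\qquad g_i'(0),\qquad H_i=\nabla^2g_i(0),\qquad Q_i\qquad(i=1,\dots,p).$$

Given a positive sequence $\omega_k$, call a map $T$ of the family *small* if $\|Tx^k\|=O(\omega_k)$, and *large* if $\omega_k=o(\|Tx^k\|)$. Along a subsequence, every map is either small or large. Let $V$ be the intersection of the kernels of the small maps. Since $\sum_{T\text{ small}}\|Tx\|$ is a norm on $V^\perp$,

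$$\operatorname{dist}(x^k,V)=O(\omega_k).\tag{11}$$

In particular, no large map vanishes on $V$.

Start with $\omega_k=\eta_k$. Then $A$ is small, so $\dim V\le q$. Suppose that some $Q_i$ is large and that $\|Q_ix^k\|^{\kappa_i}=O(\omega_k)$ along a subsequence. In that case pass to this subsequence, replace $\omega_k$ by $\tilde\omega_k=\|Q_ix^k\|$, and classify the maps again. We have

$$\omega_k=o(\tilde\omega_k),\qquad\tilde\omega_k=O(\omega_k^{1/\kappa_i}).$$

Small maps remain small and $Q_i$ becomes small, so $\dim V$ strictly decreases.

Repeat this operation as long as possible. No index is used twice, so there are at most $\min\{p,q\}$ replacements. By (6) and (10), the final scale satisfies

$$\eta_k=O(\omega_k),\qquad\omega_k=O(\eta_k^\theta)=o(\|x^k\|).\tag{12}$$

Since no further replacement is possible,

$$\omega_k=o(\|Q_ix^k\|^{\kappa_i})\quad\text{for every large }Q_i.\tag{13}$$

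From now on we omit the index $k$. Write $x=u+w$ with $u=P_V(x)$. By (11) and (12), $\|w\|=O(\omega)$, and $u\ne0$ for large $k$. If $T$ is small, then $Tu=0$. If $T$ is large, then $\|Tu\|/\|Tx\|\to1$ and $\omega=o(\|Tu\|)$.

*Step 2: the constraints along $u$.* We show that, for each $i$ and all large $k$, one of the following holds:

(I) $g_i$ is invariant in the direction $u$;

(II) $g_i(x)<s_i$;

(III) $g_i'(x)u>0$.

If $g_i(0)<0$, then (II) holds because $x\to0$ and $s_i\ge-\eta$. Assume that $g_i(0)=0$ and put $\beta=g_i'(0)u$. Either $\beta=0$ for all $k$, or $\omega=o(|\beta|)$. In the second case we may assume that the sign of $\beta$ is constant. With $\psi$ as in Lemma 2,

$$g_i(x)=\beta+g_i(w)+G_i'(w)u+\psi(1),\qquad g_i(w)=O(\omega),\tag{14}$$

$$g_i'(x)u=\beta+G_i'(w)u+\psi'(1).\tag{15}$$

Suppose first that $Q_i$ is small. Then $u\in Z_i$, so $\psi\equiv0$ and $G_i'(w)u=0$. If $\beta=0$ we have (I), and if $\beta>0$ we have (III). If $\beta<0$, then (12) and (14) give $g_i(x)=\beta+O(\omega)<-\eta\le s_i$, which is (II).

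Suppose now that $Q_i$ is large. By (9), $\psi(1)>0$. We claim that

$$G_i'(w)u=o(\psi(1)).\tag{16}$$

By the invariance of $G_i$ along $Z_i$ and Taylor's formula,

$$G_i'(w)u=G_i'(w)Q_iu=w^TH_iu+O(\omega^2\|Q_iu\|).$$

By (13), the remainder is $o(\|Q_iu\|^{2\kappa_i+1})$. Since $2\kappa_i+1\ge r_i$, the first inequality in (9) shows that it is $o(\psi(1))$. If $H_i$ is small, the term $w^TH_iu$ vanishes. If $H_i$ is large, then

$$w^TH_iu=o(\|H_iu\|^2),\qquad\|\nabla^2G_i(w)u-H_iu\|=O(\omega)=o(\|H_iu\|),$$

and the second inequality in (9) gives $w^TH_iu=o(\psi(1))$. This proves (16).

From (15), (16) and the third inequality in (9),

$$g_i'(x)u\ge\beta+(1+c-o(1))\,\psi(1).\tag{17}$$

If $\beta\ge0$, this gives (III). If $\beta<0$ and (II) fails, then $g_i(x)\ge-\eta$. In that case (12), (14), (16) and $\omega=o(|\beta|)$ imply that $|\beta|\le(1+o(1))\psi(1)$. So (17) gives (III) again.

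*Step 3: conclusion.* Fix a large $k$. Since $A$ is small, $Au=0$. By Step 2, $x-\tau u\in F(s,t)$ for small $\tau>0$. But

$$\|x-\tau u\|^2=(1-\tau)^2\|u\|^2+\|w\|^2<\|x\|^2,$$

which contradicts the choice of $x$. □

We can now estimate what the two stopping tests certify.

**Theorem 4.** *Assume that (1) is convex and that the $g_i$ are nonflat. Let $x^*\in\Omega$, let $\theta$ be given by (6) with the orders at $x^*$, and let $B\subset\mathbb R^n$ be bounded. There is $C>0$ such that*

$$f(x)-f(x^*)\le C\left(\|d(x,\gamma)\|+\|h(x)\|^\theta\right)\quad\text{for all }x\in B,\ \gamma\in[-\infty,0],\tag{18}$$

*and*

$$f(x)-f(x^*)\le C\varepsilon^\theta\quad\text{for every }\varepsilon\text{-KKT point }x\in B,\ 0\le\varepsilon\le1.\tag{19}$$

*Proof.* Suppose that $x\in B\cap F(s,t)$, and let $z$ be the point of $F(s,t)$ nearest to $x^*$. Then $\|z-x^*\|\le\|x-x^*\|$, so $z$ stays in a fixed bounded set. For these $(s,t)$, therefore, the bound of Theorem 3 also holds when $\eta>\eta_0$, with a larger constant. Since $f$ is Lipschitz on bounded sets,

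$$f(z)-f(x^*)\le C_1\,\eta(s,t)^\theta.\tag{20}$$

To prove (18), take $s=g(x)_+$ and $t=h(x)$, so that $\eta(s,t)=\|h(x)\|$. We have $A(z-x)=0$ and, by convexity,

$$g_i(x)+g_i'(x)(z-x)\le g_i(z)\le\max\{0,g_i(x)\}.$$

Hence $z\in\Omega(x,\gamma)$. Writing $d=d(x,\gamma)$, the variational inequality of the projection is $(\nabla f(x)+d)^T(z-x-d)\ge0$. Therefore

$$f(x)-f(z)\le\nabla f(x)^T(x-z)\le\|d\|\,\big(\|\nabla f(x)\|+\|z-x\|\big).\tag{21}$$

Adding (20) and (21), we obtain (18).

To prove (19), take $s_i=\max\{g_i(x),-\varepsilon\}$ and $t=h(x)$, so that $\eta(s,t)\le(1+\sqrt p)\varepsilon$. If $\mu_i>0$ in (2), then $s_i=g_i(x)$, and so $g_i'(x)(z-x)\le0$. Since $A(z-x)=0$, (2) gives

$$f(x)-f(z)\le\nabla f(x)^T(x-z)\le\varepsilon\|z-x\|.$$

Adding (20) and using $\varepsilon\le\varepsilon^\theta$, we obtain (19). □

The first corollary identifies the classes in which the hypothesis $h(x^k)=0$ of [12, Theorem 3] can be deleted.

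**Corollary 1.** *For a Denjoy–Carleman class $C^M$ and any $\gamma\in[-\infty,0]$, the following are equivalent:*

*(i) $C^M$ is quasi-analytic;*

*(ii) in every convex problem (1) with all $g_i\in C^M$, every AGP point is a minimizer;*

*(iii) in every such problem, every AKKT point is a minimizer.*

*Proof.* Assume (i), and let $\bar x$ be an AGP point or an AKKT point. For any $x^*\in\Omega$, taking limits in (18) or (19) gives $f(\bar x)\le f(x^*)$. If (i) fails, Theorem 1 with $K=[0,1]$ and $f(x,y)=x$ shows that (ii) and (iii) fail. □

**Corollary 2.** *Let $r\ge2$ be even. Consider the convex problems (1) with $p$ polynomial inequalities of degree at most $r$ and $\dim\ker A=q$. The largest exponent for which (18) holds in all these problems, at every minimizer and on every bounded set, is*

$$1\ \text{ if }r=2,\qquad\left(\frac2{r-1}\right)^{\min\{p,q\}}\ \text{ if }r\ge4.$$

*Proof.* The orders are at most $r$ and $h$ is bounded on $B$, so Theorem 4 gives (18) with this exponent. Theorem 2(a) and Property 1 exclude every larger one. □

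**Remarks.** In Theorem 2, the order of each inequality at the origin equals its degree. So part (a) shows that the exponent in (18) is optimal for every list of orders and every $q$. The same is true of Theorem 3, because a larger exponent there would carry over to (18).

By part (b), the exponent $\prod_i2/(r_i-1)$ is also optimal in (19) over the problems with prescribed orders $r_1,\dots,r_\ell\ge4$ and any number of variables, equations and constraints of order $2$. This remains true if only points that satisfy all the inequalities are considered.

These are worst-case statements, and an individual problem may admit a larger exponent. The constants depend on the problem, on $x^*$ and on $B$, and our proof does not estimate them.

## 4 Conclusions

Martínez and Svaiter pointed out a trade-off between keeping affine equations, which gives simpler subproblems, and splitting them, which gives a sufficient condition. The results above measure it. After splitting there are no equations, and (21) applies with $z=x^*$. So, as the argument of [12] shows, the Strong AGP vector controls the excess objective value linearly on bounded sets, for all continuously differentiable convex data.

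If the equations are kept, the answer depends on the inequalities. For nonflat convex constraints of order two, which include convex quadratics and geometric programs in convex form, the error is still linear in the residuals. For higher orders sufficiency survives in the limit, but each constraint can multiply the exponent by $2/(r_i-1)$. With $\ell$ quartic constraints, one more correct digit in the objective may require $(3/2)^\ell$ more correct digits in the linear equations. In a non-quasi-analytic class the unsplit condition may accept every feasible point.

It remains to obtain explicit constants in (18), particularly for quadratic constraints, and to compute the exact exponent of an individual problem from its data.
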